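\documentclass[12pt]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\begin{document}

\title{Spherical models for the entries of a random rotation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Euler-Rodrigues formula writes the entries of a uniform element of $SO_3$ as quadratic forms in a uniform point of $S^3$. For $n\geq4$ we find all the spaces of linear combinations of entries of $u\in SO_n$ which have the joint law of quadratic forms on a sphere, of any dimension. They are: (1) the spaces of rank one combinations of dimension at most $\rho(n-1)+1$, where $\rho$ is the Hurwitz-Radon function, (2) a sporadic family at $n=4$, modelled over $S^5$, (3) a sporadic family at $n=5$, modelled over $S^9$. In particular this solves the modelling problem of Banica and Schlenker. The proof compares the behavior at the origin of two linear differential systems.
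\end{abstract}

\maketitle

\section*{Introduction}

Polynomial integrals are hard to compute over the orthogonal group, and easy to compute over a sphere. In dimension 3 the first problem reduces to the second one. Indeed, if $(x,y,z,t)$ is uniform on $S^3$, then the Euler-Rodrigues matrix
$$u=\begin{pmatrix}
x^2+y^2-z^2-t^2&2(yz-xt)&2(xz+yt)\\
2(xt+yz)&x^2+z^2-y^2-t^2&2(zt-xy)\\
2(yt-xz)&2(xy+zt)&x^2+t^2-y^2-z^2
\end{pmatrix}$$
is uniform on $SO_3$. In statistics this is Prentice's correspondence \cite{pre} between the matrix Fisher distributions on $SO_3$ and the Bingham distributions on $S^3$.

Banica and Schlenker \cite[Problem 9.2]{bsc} asked which sets of entries of $u\in SO_n$ have the joint law of suitably rotated copies of the form $\Sigma x_i^2-\Sigma y_i^2$ on $S^{2n-3}$. They modelled the whole matrix at $n=2,3$, and two entries of one row for every $n$. We are not aware of later progress on this problem.

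The Haar measure has no preferred basis, and there is no reason to fix the sphere or the forms in advance. So, for $T\in M_n(\mathbb R)$, consider the variable
$$X_T=\sum_{ij}T_{ij}u_{ij}.$$
Our question is the following: \emph{for which linear spaces $L\subset M_n(\mathbb R)$ do the variables $X_T$, with $T\in L$, have the joint law of quadratic forms on some sphere?}

Each of the two sides has been studied separately. The Laplace transform of $X_T$ is the normalizing constant of the Fisher distribution, and differential equations for it are given in \cite{mui}, \cite{sst}, \cite{koy}, \cite{als}. Meckes \cite{mec} proved that $X_T$ is close to a Gaussian variable for large $n$, uniformly in $T$. The laws of quadratic forms on spheres, called real numerical shadows, were computed in \cite{dgp}. The question of when the two kinds of laws coincide does not seem to have been raised.

It turns out that the wider question has answers which cannot be seen on sets of entries. For instance, if $u$ is uniform on $SO_5$ and $x$ is uniform on $S^9$, then we have the equality in law
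$$u_{11}+u_{22}\sim2(x_1^2+x_2^2+x_3^2-x_4^2-x_5^2-x_6^2).$$

We answer the question completely. For $n\geq4$, we prove the following:
\begin{enumerate}
\item A nonzero variable $X_T$ has the law of a quadratic form on a sphere in exactly three cases: $T$ has rank one; or $n=4$ and $T$ is a multiple of an orthogonal matrix of determinant $-1$; or $n=5$ and $T$ has singular values $(s,s,0,0,0)$. The sphere must be $S^{2n-3}$, $S^5$, $S^9$ respectively, and the form is unique up to an orthogonal change of variables (Theorem 6.5).

\item A space $L$ can be modelled if and only if its nonzero elements all fall into the same case, with $\dim L\leq\rho(n-1)+1$ in the first case and $\dim L\leq2$ in the second one. Here $\rho$ is the Hurwitz-Radon function. In the third case there is no further condition, and $\dim L$ goes up to 4 (Theorem 7.3).

\item The problem of Banica and Schlenker has a solution if and only if the entries lie in one row or in one column, and their number is at most $\rho(n-1)+1$. A full row can be modelled only at $n=5,9$ (Theorem 7.4).
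\end{enumerate}

Most of the work goes into the necessity in (1), where the dimension of the sphere and the spectrum of the form are both unknown. Each of the two Laplace transforms is produced by a first order differential system, with a regular singularity at the origin. If the transforms agree, then the singular solutions on the sphere side must also appear on the group side. For even $n$ this is obstructed by the parity of the exponents. For odd $n$ we construct a positive singular solution, which either contains a forbidden logarithm or determines the dimension of the sphere.

Sections 1-2 set up the two sides of the problem, and Section 3 constructs the models for one variable. Result (1) is proved in Sections 4-6, and results (2) and (3) in Section 7. We end with some comments, in Section 8.

\section{Spherical models}

Groups and spheres carry their uniform probability measures, and $\sim$ denotes equality in law. We set $\mathbb N=\{0,1,2,\ldots\}$ and $\|T\|^2=\Sigma T_{ij}^2$.

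\begin{definition}
A ``model'' over $S^{N-1}$ for a linear space $L\subset M_n(\mathbb R)$ is a linear map $T\to Q_T$, from $L$ to the quadratic forms on $\mathbb R^N$, such that the following families have the same joint law:
\begin{enumerate}
\item $X_T:SO_n\to\mathbb R$, with $T\in L$.

\item $Q_T:S^{N-1}\to\mathbb R$, with $T\in L$.
\end{enumerate}
\end{definition}

Both families are linear in $T$. Thus, by taking Fourier transforms, the condition is equivalent to $X_T\sim Q_T$ for each $T\in L$.

The law of $X_T$ does not change under $T\to UTV$, with $U,V\in SO_n$. When dealing with one variable we can therefore assume that $T$ is in \emph{normal form}:
$$T={\rm diag}(s_1,\ldots,s_r,0,\ldots,0).$$
Here $r$ is the rank, the numbers $|s_i|$ are the nonzero singular values, and all $s_i$ are taken positive if $\det T\geq0$. For $n\geq3$ we have $\mathbb EX_T=0$ and $\mathbb EX_T^2=\|T\|^2/n$.

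On the sphere side, it costs nothing to allow non-integer multiplicities.

\begin{definition}
The ``Dirichlet average'' with nodes $\lambda_1>\ldots>\lambda_k$ and weights $b_1,\ldots,b_k>0$ is the variable
$$Q=\lambda_1D_1+\ldots+\lambda_kD_k,$$
where $(D_1,\ldots,D_k)$ has density proportional to $\prod x_i^{b_i-1}$ on the simplex $x_i\geq0$, $\Sigma x_i=1$. Its total weight is $b=\Sigma b_i$.
\end{definition}

A quadratic form on $S^{N-1}$ has the law of a Dirichlet average. The nodes are its eigenvalues, the weights are half of their multiplicities, and $b=N/2$. We will use the following classical facts, for which we refer to \cite[Lemma 3, Corollaries 4 and 7]{dgp}.

\begin{proposition}
A Dirichlet average has the following properties:
\begin{enumerate}
\item $\mathbb E(z+Q)^{-b}=\prod_i(z+\lambda_i)^{-b_i}$, for large $z>0$.

\item If $\mathbb EQ=0$, then $\mathbb EQ^2=\Sigma b_i\lambda_i^2/(b(b+1))$.

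\item If $k\geq2$, then $\mathbb P(Q>\lambda_1-\varepsilon)$ is of exact order $\varepsilon^{b-b_1}$, as $\varepsilon\to0$.
\end{enumerate}
\end{proposition}

By (1), the nodes and the weights are determined by $b$ and by the law of $Q$. In particular, if $Q\sim-Q$, then $\lambda_i=-\lambda_{k+1-i}$ and $b_i=b_{k+1-i}$.

A first constraint on the models comes from comparing (3) with the tail of $X_T$.

\begin{definition}
Let $d_j=jn-\binom{j+1}{2}$. For a matrix $T$ of rank $r\geq1$ we set:
\begin{enumerate}
\item $d(T)=d_r$, if $\det T\geq0$.

\item $d(T)=\binom{n-1}{2}$, if $\det T<0$ and all the singular values are equal.

\item $d(T)=\binom{n-1}{2}+1$, otherwise.
\end{enumerate}
\end{definition}

\begin{proposition}
Let $n\geq3$ and $T\neq0$. If $X_T$ has the law of a Dirichlet average, then $k\geq2$ and $2(b-b_1)\geq d(T)$.
\end{proposition}

\begin{proof}
We have $k\geq2$ because $X_T$ is not constant. Let $\lambda=\lambda_1$ be the maximum of $X_T$, attained at a point $u_0$, and set $M=T^tu_0$. For $W$ antisymmetric we have $X_T(u_0e^W)={\rm Tr}(Me^W)$. Since $u_0$ is critical, $M$ is symmetric. Its eigenvalues $\sigma_i$ are the singular values of $T$ up to signs, and their product is $\det T$. In an orthonormal eigenbasis we get:
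$${\rm Tr}(Me^W)=\lambda-\frac12\sum_{i<j}(\sigma_i+\sigma_j)W_{ij}^2+O(\|W\|^3).$$
Thus $\sigma_i+\sigma_j\geq0$ for $i\neq j$. So, if one $\sigma_i$ is negative, then all the others are positive, and $\det T<0$.

If $\det T\geq0$, the rank of the Hessian is therefore $\binom n2-\binom{n-r}2=d_r$. If $\det T<0$, the pairs of positive eigenvalues contribute $\binom{n-1}2$ to this rank, and at least one more pair contributes unless all $|\sigma_i|$ are equal. In all cases the rank is at least $d=d(T)$.

Choose a chart around $u_0$ which is a product of two balls, with coordinates $(x,y)$, $x\in\mathbb R^d$, on which the Hessian in $x$ is at most $-c<0$. If $X_T>\lambda-\varepsilon$ at $(x,y)$ and at $(x',y)$, then evaluation at the midpoint gives $c|x-x'|^2/8\leq\varepsilon$. Thus the set $\{X_T>\lambda-\varepsilon\}$ has measure $O(\varepsilon^{d/2})$ in this chart. Finitely many such charts cover this set for small $\varepsilon$, and Proposition 1.3 (3) gives the result.
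\end{proof}

\section{Principal minors}

We now construct a differential system for the Laplace transform of $X_T$, with $T$ in normal form. For $S\subset\{1,\ldots,r\}$ consider the principal minor $\chi_S=\det(u_{ij})_{i,j\in S}$, with $\chi_\emptyset=1$, and the entire function
$$g_S(t)=\int_{SO_n}\chi_S\,e^{-tX_T}\,du.$$
We denote by $S\triangle i$ the set obtained from $S$ by adding or removing $i$, and we set
$$\mu_j=j(n-j),\qquad e_j=\mu_j-j=j(n-1-j).$$

\begin{theorem}
The vector $g=(g_S)$ is a solution of the ``minor system''
\begin{equation}\label{minor}
ty_S'+\mu_{|S|}\,y_S=-t\sum_{i=1}^rs_i\,y_{S\triangle i},
\end{equation}
where $S$ ranges over the subsets of $\{1,\ldots,r\}$.
\end{theorem}

\begin{proof}
Let $E_{pq}$ be the matrix units, and let $Z_{pq}$ be the left invariant vector field associated to $E_{pq}-E_{qp}$. Set $\Delta=\sum_{p<q}Z_{pq}^2$ and $\Gamma(\varphi,\psi)=\sum_{p<q}Z_{pq}\varphi\cdot Z_{pq}\psi$.

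The flow of $Z_{pq}$ rotates the columns $p,q$. Thus $Z_{pq}^2\chi_S=-\chi_S$ if exactly one of $p,q$ is in $S$, and $Z_{pq}\chi_S=0$ otherwise. This gives $\Delta\chi_S=-\mu_{|S|}\chi_S$.

From $Z_{pq}u_{ab}=u_{ap}\delta_{qb}-u_{aq}\delta_{pb}$ we get $\Gamma(u_{ab},u_{cd})=\delta_{ac}\delta_{bd}-u_{ad}u_{cb}$. So, if $C_{ab}$ are the cofactors of the submatrix indexed by $S$, then:
$$\Gamma(\chi_S,u_{ii})=\sum_{a,b\in S}C_{ab}(\delta_{ai}\delta_{bi}-u_{ai}u_{ib})=\chi_{S\triangle i}-u_{ii}\chi_S.$$
For $i\in S$ the second equality follows from $\Sigma_aC_{ab}u_{ai}=\delta_{bi}\chi_S$. For $i\notin S$ it is the expansion of $\chi_{S\cup\{i\}}$ along row $i$ and column $i$. We can now integrate by parts:
\begin{eqnarray*}
\mu_{|S|}g_S
&=&\int_{SO_n}\Gamma(\chi_S,e^{-tX_T})\,du\\
&=&-t\int_{SO_n}\Big(\sum_is_i\chi_{S\triangle i}-X_T\chi_S\Big)e^{-tX_T}\,du\\
&=&-t\sum_is_ig_{S\triangle i}-tg_S'.
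\end{eqnarray*}
This is the equation in the statement.
\end{proof}

This system is known in another form. Take $r=n$, and for a vector of signs $\varepsilon$ with product 1, set $f_\varepsilon=2^{-n}\sum_Sg_S\prod_{i\in S}\varepsilon_i$. Then \eqref{minor} becomes
\begin{equation}\label{half}
tf_\varepsilon'+\frac12\sum_{\eta}(f_\varepsilon-f_\eta)=-t\,(\Sigma\varepsilon_is_i)f_\varepsilon,
\end{equation}
where $\eta$ ranges over the sign vectors which differ from $\varepsilon$ at exactly two places. This is the equation along a ray for the Dunkl kernel of type $D_n$, with multiplicity $1/2$, on the orbit of $(1,\ldots,1)$. Such equations were used by R\"osler and de Jeu \cite[Section 3]{rdj} for asymptotics at infinity, and were interpreted through Markov chains by Jiang, Jing, Liu and Wang \cite[Section 2]{jjl}. Our concern will be with the solutions which are singular at $t=0$.

\section{Three identities in law}

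We introduce here the matrices which appear in the classification, and we model the corresponding variables.

\begin{definition}
Let $n\geq4$. A nonzero matrix $T\in M_n(\mathbb R)$ is called:
\begin{enumerate}
\item Of type I, if it has rank one.

\item Of type II, if $n=4$ and $T$ is a multiple of an orthogonal matrix of determinant $-1$.

\item Of type III, if $n=5$ and the singular values of $T$ are $(s,s,0,0,0)$.
\end{enumerate}
\end{definition}

The first two identities are known. Type I is \cite[Proposition 8.1]{bsc}, and type II amounts to the classical fact that the trace is semicircular on $O_4\setminus SO_4$.

\begin{proposition}
If $T$ is of type I or II, then $X_T$ has the law of the quadratic form on $S^{2n-3}$ having eigenvalues $\pm\|T\|$, each with multiplicity $n-1$.
\end{proposition}

\begin{proof}
In type I we have $X_T\sim\|T\|u_{11}$. The density of $u_{11}$ is proportional to $(1-x^2)^{(n-3)/2}$, and this is also the density of $D_1-D_2$, for the weights $b_1=b_2=(n-1)/2$.

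In type II we can assume that $T$ is the matrix of quaternionic conjugation, so that $\|T\|=2$. A uniform element of $SO_4$ is given by $w\to pw\bar q$, with $p,q$ independent uniform unit quaternions. Summing over $w\in\{1,i,j,k\}$ we have $\Sigma\,wpw=-2\bar p$, and so:
$$X_T=\sum_w{\rm Re}(wpw\bar q)=-2\,{\rm Re}(\bar p\bar q).$$
This is twice a coordinate of a uniform point of $S^3$, so again $X_T\sim\|T\|u_{11}$.
\end{proof}

For type III we need the moments of $u_{11}+u_{22}$. The joint moments of $u_{11},u_{22}$ were computed in \cite{bcs}, but it is quicker here to use the minor system. We write $(a)_l=a(a+1)\ldots(a+l-1)$.

\begin{lemma}
For $n\geq3$ the odd moments of $u_{11}+u_{22}$ vanish, and
$$\int_{SO_n}(u_{11}+u_{22})^{2l}\,du=\frac{(2l)!}{l!}\cdot\frac{(n/2-1)_l}{(n/2)_l(n-2)_l}.$$
\end{lemma}

\begin{proof}
The first assertion follows by changing the signs of the first two rows. Take now $r=2$ and $s_1=s_2=1$, so that $g_{\{1\}}=g_{\{2\}}$. Let $\alpha_l,\gamma_l$ be the coefficients of $t^{2l}$ in $g_\emptyset,g_{\{1,2\}}$, and let $\beta_l$ be the coefficient of $t^{2l+1}$ in $g_{\{1\}}$, with $\beta_{-1}=0$. Theorem 2.1 gives:
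$$l\alpha_l=-\beta_{l-1}=(l+n-2)\gamma_l,\qquad(2l+n)\beta_l=-\alpha_l-\gamma_l.$$
By eliminating $\beta_l,\gamma_l$ we obtain:
$$\alpha_{l+1}=\frac{2l+n-2}{(l+1)(2l+n)(l+n-2)}\,\alpha_l.$$
Since $\alpha_0=1$, and since the moment to be computed is $(2l)!\alpha_l$, we get the result.
\end{proof}

The two parameters $n/2$ and $n-2$ in the denominator differ by $1/2$ exactly at $n=3$ and $n=5$, and the two products then merge into one. At $n=3$ this is accounted for by the Euler-Rodrigues formula. At $n=5$ it gives the following result.

\begin{theorem}
If $T$ is of type III, then $X_T$ has the law of the quadratic form on $S^9$ having eigenvalues $2s,0,-2s$, with multiplicities $3,4,3$.
\end{theorem}

\begin{proof}
We can assume $X_T=u_{11}+u_{22}$. Since $(5)_{2l}=4^l(5/2)_l(3)_l$, Lemma 3.3 gives, for $z>2$:
$$\mathbb E(z+X_T)^{-5}=z^{-5}\sum_{l\geq0}\frac{(3/2)_l}{l!}\left(\frac4{z^2}\right)^l=(z+2)^{-3/2}z^{-2}(z-2)^{-3/2}.$$
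By Proposition 1.3 (1), $X_T$ and the form in the statement have the same moments. Both variables are bounded, so they have the same law.
\end{proof}

\section{Local exponents}

We now begin the proof that there are no other models. We will deal with real differential systems on $(0,\infty)$ of the form
\begin{equation}\label{sys}
y'=-(A+B/t)\,y,
\end{equation}
where $A,B$ are constant, and $B$ is diagonalizable with real eigenvalues. The minor system is of this form.

Let us recall the Frobenius theory for such systems \cite[Chapter 4]{cle}. Every solution has a unique convergent expansion $y=\sum_\alpha t^\alpha v_\alpha(\log t)$. Here $\alpha$ ranges over the sets $-\beta+\mathbb N$, with $\beta$ an eigenvalue of $B$, and the $v_\alpha$ are vector polynomials of bounded degree. With $\partial$ denoting the derivative of polynomials, these satisfy:
\begin{equation}\label{rec}
(\alpha+B+\partial)v_\alpha=-Av_{\alpha-1}.
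\end{equation}
Conversely, every such formal solution converges. The operator on the left is surjective on polynomials, and it preserves degrees for all but finitely many $\alpha$. So, whenever $Bv=\beta v$ with $v\neq0$, there is a solution starting with $t^{-\beta}v$.

For a scalar function having such an expansion, we call \emph{exponents} the numbers $\alpha$ with nonzero coefficient, and \emph{leading exponent} the smallest of them. By \emph{operator} we mean a nonzero linear differential operator with coefficients in $\mathbb R(t)$.

\begin{lemma}
Let $\ell\neq0$ be a constant row vector, and let $V$ be the space of functions $\ell y$, with $y$ a solution of \eqref{sys}.
\begin{enumerate}
\item For any operator $\mathcal P$ there is a row vector $p$ over $\mathbb R(t)$ such that $\mathcal P(\ell y)=py$, for all solutions $y$.

\item $V$ is the space of all analytic functions on $(0,\infty)$ annihilated by a certain operator.
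\end{enumerate}
\end{lemma}

\begin{proof}
Set $\nabla p=p'-p(A+B/t)$. Then $(py)'=(\nabla p)y$ for all solutions, and this gives (1).

Let $q$ be minimal such that $\ell,\nabla\ell,\ldots,\nabla^q\ell$ are linearly dependent over $\mathbb R(t)$. The dependence relation gives an operator of order $q$ which annihilates $V$. At a generic point the vectors $\ell,\ldots,\nabla^{q-1}\ell$ are linearly independent, and the value of $y$ can be prescribed. Thus $\dim V\geq q$, and this gives (2).
\end{proof}

We first look at the group side. Let $V_T$ be the space of components $y_\emptyset$ of the solutions of the minor system.

\begin{proposition}
The space $V_T$ is spanned by functions $\varphi_R$, indexed by the subsets $R\subset\{1,\ldots,r\}$, such that all the exponents of $\varphi_R$ belong to $-e_{|R|}+2\mathbb N$.
\end{proposition}

\begin{proof}
We construct a solution $y^R=t^{-\mu_{|R|}}\sum_{l\geq0}t^lv_l(\log t)$, where $v_0$ is the basis vector indexed by $R$. The recurrence is:
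$$(l-\mu_{|R|}+\mu_{|S|}+\partial)v_{l,S}=-\sum_is_iv_{l-1,S\triangle i}.$$
We choose $v_{l,S}=0$ whenever the right term vanishes. By induction, $v_{l,S}\neq0$ implies $l\in|R\triangle S|+2\mathbb N$. Thus the exponents of $\varphi_R=y^R_\emptyset$ are as stated. The $2^r$ solutions $y^R$ have linearly independent leading terms, so they form a basis of the space of solutions.
\end{proof}

Consider now a Dirichlet average $Q$, and set $F(t)=\mathbb Ee^{-tQ}$ and $f_i(t)=\mathbb E(D_ie^{-tQ})$, so that $F=\Sigma f_i$. Proposition 1.3 (1) reads:
\begin{equation}\label{lap}
\int_0^\infty e^{-zt}t^{b-1}F(t)\,dt=\Gamma(b)H(z),\qquad H(z)=\prod_i(z+\lambda_i)^{-b_i}.
\end{equation}
By differentiating in $\lambda_i$, we see that the Laplace transform of $t^bf_i$ is $\Gamma(b)b_iH(z)/(z+\lambda_i)$. Thus $(t^bf_i)'+\lambda_it^bf_i=b_it^{b-1}F$. In other words, $(f_i)$ is a solution of the ``Dirichlet system''
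\begin{equation}\label{dir}
ty_i'+by_i-b_i\sum_jy_j=-t\lambda_iy_i.
\end{equation}
For the related system satisfied by the Bingham normalizing constant, see \cite{sku}. We denote by $V_Q$ the space of functions $\Sigma y_i$, with $y$ a solution of \eqref{dir}.

\begin{proposition}
The space $V_Q$ has the following properties:
\begin{enumerate}
\item The negative exponents of its elements are at least $1-b$, and the corresponding terms contain no logarithm.

\item For each integer $j$ with $1\leq j<\min(k,b)$, some element has leading exponent $j-b$.

\item Any operator which annihilates $F$ annihilates all of $V_Q$.
\end{enumerate}
\end{proposition}

\begin{proof}
Here $A={\rm diag}(\lambda_i)$. The matrix $B$ acts as $0$ on the vector $(b_i)$, and as $b$ on the hyperplane of vectors of sum zero.

(1) The negative exponents of a solution are of the form $l-b$, with $l\in\mathbb N$ and $l<b$. Denote by $v_l$ the corresponding coefficients, and by $\sigma_l$ the sums of their entries. By \eqref{rec}, $v_0$ is constant and $\sigma_0=0$. For $0<l<b$ the matrix $l-b+B$ is invertible, so $v_l$ is constant as well, by induction.

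(2) For $0<l<b$, the recurrence and the sum of its components are:
$$lv_l-\sigma_l\cdot(b_i)=-Av_{l-1},\qquad(l-b)\sigma_l=-\sum_i\lambda_iv_{l-1,i}.$$
The nodes are distinct and $j<k$, so by Vandermonde we can choose $v_0$ such that $\Sigma_i\lambda_i^lv_{0,i}$ vanishes for $0\leq l<j$, but not for $l=j$. By induction we get $\sigma_l=0$ and $v_l=(-A)^lv_0/l!$ for $l<j$, and then $\sigma_j\neq0$.

(3) Suppose that an operator of order $q$ annihilates $F$. We claim that $q\geq k$. Conjugate the operator by $t^{b-1}$, clear the denominators, and multiply on the left by $t^{2q}$. This gives a relation
$$\sum_{j=0}^q\frac{d^j}{dt^j}\left(p_j(t)\,t^{b-1}F(t)\right)=0,$$
where the $p_j$ are polynomials divisible by $t^q$, not all zero. The Laplace transform produces no boundary terms, so \eqref{lap} gives $\sum_jz^jp_j(-d/dz)H=0$. The leading coefficient of this equation is a nonzero polynomial of degree at most $q$. Now $H$, continued through the upper half-plane, is unbounded near each point $-\lambda_i$. The leading coefficient must vanish at these $k$ points, and this proves the claim.

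Thus $F,F',\ldots,F^{(k-1)}$ are linearly independent over $\mathbb R(t)$. They lie in the $\mathbb R(t)$-span of $f_1,\ldots,f_k$, so the latter functions are linearly independent too. Hence, if $\mathcal PF=0$, the row vector $p$ in Lemma 4.1 (1) is zero, and $\mathcal P$ annihilates $V_Q$.
\end{proof}

We can now compare the two sides.

\begin{theorem}
Let $n\geq4$, let $T\neq0$ be in normal form, and assume that $X_T$ has the law of a Dirichlet average $Q$. Then:
\begin{enumerate}
\item $V_Q\subset V_T$.

\item $b>1$, and $1-b\in-e_j+2\mathbb N$ for some $j\in\{1,\ldots,r\}$.

\item If $k=2$ and $Q\sim-Q$, then $d(T)\leq b\leq e_j+1$, for this value of $j$. If in addition $\det T\geq0$, then $r=1$ and $b=n-1$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) By Lemma 4.1 (2), $V_T$ is the space of solutions of an operator. This operator annihilates $g_\emptyset=F$, so it annihilates $V_Q$, by Proposition 4.3 (3).

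(2) Since $d(T)\geq3$, Proposition 1.5 gives $k\geq2$ and $b>3/2$. By Proposition 4.3 (2), the negative number $1-b$ is an exponent of an element of $V_Q\subset V_T$. We conclude by Proposition 4.2, the value $j=0$ being excluded by $e_0=0$.

(3) Here $b_1=b/2$, so Proposition 1.5 gives $b\geq d(T)$, and (2) gives $b\leq e_j+1$. Assume now $\det T\geq0$. Since $d_i-d_{i-1}=n-i\geq0$ for $i\leq n$, we have:
$$e_j+\binom{j+1}2=d_j\leq d_r\leq b\leq e_j+1.$$
Thus $j=1$ and $b=d_r=d_1=n-1$. Since $d_2>d_1$, this forces $r=1$.
\end{proof}

\section{The even case}

When $n$ is even, all the numbers $e_j=j(n-1-j)$ are even. On the other hand, a Dirichlet average with three or more nodes produces consecutive exponents. This is enough for the classification.

\begin{theorem}
Let $n\geq4$ be even, and let $T\neq0$. If $X_T$ has the law of a Dirichlet average, then $T$ is of type I or II, and $b=n-1$.
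\end{theorem}

\begin{proof}
We put $T$ in normal form. By Proposition 4.2, all the exponents occurring in $V_T$ are even integers. By Theorem 4.4 (2), $b$ is then an odd integer, and $b\geq3$. If $k\geq3$, Proposition 4.3 (2) gives an element of $V_Q\subset V_T$ having the odd exponent $2-b$, which is impossible. Thus $k=2$.

Since $-1\in SO_n$, the law of $X_T$ is symmetric, and Theorem 4.4 (3) applies. If $\det T\geq0$, it shows that $T$ is of type I, and that $b=n-1$. If $\det T<0$, it gives:
$$\binom{n-1}2\leq d(T)\leq b\leq1+\max_je_j=1+\frac{n(n-2)}4.$$
The inequality between the extreme terms reads $(n-2)^2\leq4$. Thus $n=4$, and we have equality everywhere. In particular $b=3$, and all the singular values of $T$ are equal, so $T$ is of type II.
\end{proof}

\section{The odd case}

Until Proposition 6.4 included, we assume that $n=2h+1$ with $h\geq2$, that $T\neq0$, and that $X_T$ has the law of a Dirichlet average $Q$. Replacing $(T,Q)$ by $(-T,-Q)$ if needed, we can assume $\det T\geq0$. So, we take $T$ in normal form, with all $s_i>0$. The maximum of $X_T$ is then $\lambda=\Sigma s_i$, and we have:
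$$e_j=h^2-(h-j)^2,\qquad\mu_j=h(h+1)-(h-j)(h+1-j).$$

Both parities now occur among the numbers $e_j$, so the argument of Section 5 fails. The idea will be to go in the opposite direction, by exhibiting a singular element of $V_T$ which has to lie in $V_Q$.

We write the minor system in the form \eqref{sys}. The matrices $A,B$ have nonnegative entries. The matrix $A$ is symmetric, with eigenvalues $\pm s_1\pm\ldots\pm s_r$. Its largest eigenvalue $\lambda$ is simple, with eigenvector $\mathbf 1=(1,\ldots,1)^t$.

\begin{lemma}
The minor system has a solution $Y$ whose components are positive on $(0,\infty)$, and are $O(e^{-\lambda t})$ as $t\to\infty$. It satisfies:
\begin{equation}\label{int}
t^{\mu_{|S|}}Y_S(t)=\int_t^\infty\tau^{\mu_{|S|}}\sum_is_iY_{S\triangle i}(\tau)\,d\tau.
\end{equation}
\end{lemma}

\begin{proof}
Since $A+B/t$ has nonnegative entries, a solution which is nonnegative at a point $t_0$ is nonnegative on $(0,t_0]$. For $t_0>1$ take the solution with value $\mathbf 1$ at $t_0$, and rescale it so that its components have sum 1 at $t=1$. Letting $t_0\to\infty$ along a subsequence, we obtain a nonzero solution $Y$ which is nonnegative on $(0,\infty)$.

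The sum $\sigma$ of its components satisfies $\sigma'\leq-\lambda\sigma$. This gives the decay, and \eqref{int} follows by integrating \eqref{minor}. Finally, if $Y_S(t_1)=0$, then \eqref{int} shows that all the functions $Y_{S\triangle i}$ vanish on $[t_1,\infty)$. By iterating we would get $Y=0$, so the components are positive.
\end{proof}

\begin{proposition}
The function $Y_\emptyset$ belongs to $V_Q$.
\end{proposition}

\begin{proof}
Let $\mathcal R$ be the space of row vectors $p$ over $\mathbb R(t)$ such that $pg=0$, where $g$ is the entire solution from Theorem 2.1. By Lemma 4.1, $V_Q$ is the space of solutions of an operator $\mathcal D$, and there is a row vector $p$ with $\mathcal Dy_\emptyset=py$ for all solutions of the minor system. Since $g_\emptyset=F\in V_Q$, we have $p\in\mathcal R$. So, it is enough to prove that $pY=0$ for all $p\in\mathcal R$. We can assume $\mathcal R\neq0$.

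Take a matrix whose rows form a basis of $\mathcal R$. Among its maximal square submatrices choose one whose determinant has the highest degree at infinity, and multiply on the left by the inverse of this submatrix. The resulting matrix $P(t)$ contains an identity submatrix, and is bounded at infinity, by Cramer's rule. Being rational, it has the same limit $P_\infty$ at $+\infty$ and at $-\infty$, and the rows of $P_\infty$ are linearly independent.

The space $\mathcal R$ is stable under the map $\nabla$ from the proof of Lemma 4.1. Thus there is a rational matrix $C(t)$ such that:
$$P'-P(A+B/t)=-CP.$$
By looking at the columns of the identity submatrix we get $C=C_\infty+O(1/t)$, and then $P_\infty A=C_\infty P_\infty$.

Now let $t\to-\infty$. The probability measure $e^{-tX_T}du/g_\emptyset(t)$ concentrates on the set where $X_T=\lambda$. On this set $u_{11}=\ldots=u_{rr}=1$, so all our minors $\chi_S$ are equal to 1. Thus $g/g_\emptyset\to\mathbf 1$, and from $Pg=0$ we get $P_\infty\mathbf 1=0$. The row space of $P_\infty$ is therefore an $A$-invariant subspace orthogonal to $\mathbf 1$. It follows that $C_\infty$ is diagonalizable over $\mathbb R$, with all its eigenvalues smaller than some number $\lambda'<\lambda$.

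Finally, let $t\to+\infty$. The vector $z=PY$ satisfies $z'=-Cz$. For a Euclidean norm making $C_\infty$ symmetric, we have $(|z|^2)'\geq-2\lambda'|z|^2$ for large $t$. So, either $z$ vanishes identically, or $|z|\geq ce^{-\lambda't}$ for large $t$, with $c>0$. Since $z=O(e^{-\lambda t})$, we get $z=0$.
\end{proof}

It remains to study $Y_\emptyset$ at the origin. There are two cases, depending on the rank, and in both of them positivity prevents cancellations.

\begin{proposition}
We must have $r\leq h$.
\end{proposition}

\begin{proof}
Assume $r\geq h+1$. We will show that $Y_\emptyset$ contains a nonzero multiple of $t^{1-h^2}\log t$. Since $1-h^2<0$, this contradicts Proposition 6.2 and Proposition 4.3 (1).

Let $m=h(h+1)$. The numbers $m-\mu_j$ are even. They are equal to 0 for $j=h,h+1$, to 2 for $j=h-1,h+2$, and are larger otherwise. So we can write $Y=\sum_{l\geq0}t^{l-m}v_l(\log t)$, and with $v_{-1}=0$ the recurrence is:
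\begin{equation}\label{recY}
(l-m+\mu_{|S|}+\partial)v_{l,S}=-\sum_is_iv_{l-1,S\triangle i}.
\end{equation}

At $l=0$ we find that $v_{0,S}=0$ unless $|S|\in\{h,h+1\}$. For these two sizes $v_{0,S}$ is a constant, equal to $\lim_{t\to0}t^mY_S(t)$. This limit is positive, by \eqref{int}.

At $l=1$ the numbers $1-m+\mu_{|S|}$ are odd, hence nonzero. Thus $v_1$ is constant, and $v_{1,S}=0$ for $|S|\leq h-2$. For $|S|=h$ we get
$$v_{1,S}=-\sum_{i\notin S}s_iv_{0,S\cup\{i\}}<0,$$
the sum being nonempty because $r\geq h+1$.

At $l=2$ a logarithm appears. Indeed, for $|S|=h-1$ the recurrence reads:
$$\partial v_{2,S}=-\sum_{i\notin S}s_iv_{1,S\cup\{i\}}>0.$$

We now follow this logarithm down to the empty set. The polynomials $w_l=\partial v_l$ satisfy \eqref{recY} as well, and $w_1=0$. We claim that for $0\leq p\leq h-1$, the polynomial $w_{2+p,S}$ is zero if $|S|<h-1-p$, and is a positive constant if $|S|=h-1-p$.

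At $p=0$ this follows from the last formula, and from $2-m+\mu_{|S|}\neq0$ for $|S|<h-1$. For $p\geq1$ and $|S|\leq h-1-p$, the scalar on the left of \eqref{recY}, at $l=2+p$, is:
$$p+\mu_{|S|}-\mu_{h-1}\leq p+\mu_{h-1-p}-\mu_{h-1}=e_{h-1-p}-e_{h-1}<0.$$
By induction, the right term of the equation for $w_{2+p,S}$ is zero if $|S|<h-1-p$, and is a negative constant if $|S|=h-1-p$. This proves the claim.

At $p=h-1$ we obtain that $w_{h+1,\emptyset}$ is a positive constant. This is the coefficient of $t^{h+1-m}\log t=t^{1-h^2}\log t$ in $Y_\emptyset$, and we have our contradiction.
\end{proof}

\begin{proposition}
Either $T$ is of type I and $b=n-1$, or $T$ is of type III and $b=5$.
\end{proposition}

\begin{proof}
We know that $r\leq h$, so that $e_0<e_1<\ldots<e_r$. We proceed in four steps.

(1) We first prove that $b=e_r+1$. Theorem 4.4 (2) gives $b\leq e_r+1$. In the other direction, \eqref{int} gives $Y_{\{1,\ldots,r\}}(t)\geq ct^{-\mu_r}$ for small $t$, with $c>0$. It gives as well, for $i\notin S$:
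$$Y_S(t)\geq s_i\int_t^{2t}Y_{S\cup\{i\}}(\tau)\,d\tau.$$
By removing the $r$ elements one at a time we get $Y_\emptyset(t)\geq c't^{r-\mu_r}=c't^{-e_r}$ for small $t$, with $c'>0$. On the other hand $Y_\emptyset=O(t^{1-b})$, by Proposition 6.2 and Proposition 4.3 (1). Thus $b=e_r+1$.

If $r=1$ this gives $b=n-1$, and we are done. We assume from now on $r\geq2$, so that $b\geq e_2+1=2n-5\geq5$.

(2) We prove that $r=h$. Changing the signs of the first $n-1$ rows preserves $SO_n$, so the law of $X_T$ is symmetric. By Theorem 4.4 (3) we have $k\geq3$. By Proposition 4.3 (2), the exponent $2-b=1-e_r$ occurs in $V_T$, so it belongs to $-e_j+2\mathbb N$ for some $j\leq r$. By parity $j<r$, and therefore:
$$1\geq e_r-e_j\geq e_r-e_{r-1}=n-2r.$$
Thus $r=h$, and $b=h^2+1$.

(3) We prove that $k=3$. Consider the functions $\varphi_R$ from Proposition 4.2. For $|R|=h-1$ their exponents belong to $1-h^2+2\mathbb N$, and for $|R|\leq h-2$ they are at least $4-h^2$. So the exponents $-h^2$ and $2-h^2$ can only come from the single remaining function, $\varphi=\varphi_{\{1,\ldots,h\}}$.

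The exponent $1-b=-h^2$ does occur in $V_T$, so it occurs in $\varphi$. Hence any element of $V_T$ having the exponent $2-h^2$ has the exponent $-h^2$ as well. Thus $3-b=2-h^2$ is not a leading exponent in $V_T$, and Proposition 4.3 (2) gives $k\leq3$.

(4) We compare the variances. By symmetry the nodes are $\lambda,0,-\lambda$, and $b_1=b_3$. Proposition 1.3 (2) and the Cauchy-Schwarz inequality give:
$$\frac{2b_1\lambda^2}{(h^2+1)(h^2+2)}=\frac{\Sigma s_i^2}{2h+1}\geq\frac{\lambda^2}{h(2h+1)}.$$
Since $d_h=(3h^2+h)/2$, Proposition 1.5 gives $2b_1\leq2b-d_h=(h^2-h+4)/2$. We obtain:
$$0\geq2(h^2+1)(h^2+2)-h(2h+1)(h^2-h+4)=(h-1)(h-2)(h+2).$$
Thus $h=2$, and we have equality in the Cauchy-Schwarz inequality. This means that $n=5$, $r=2$, $s_1=s_2$ and $b=5$, as claimed.
\end{proof}

Putting the two parities together, we get the classification for one variable.

\begin{theorem}
Let $n\geq4$ and $T\neq0$. The following are equivalent:
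\begin{enumerate}
\item $X_T:SO_n\to\mathbb R$ has the law of a quadratic form on a sphere.

\item $X_T:SO_n\to\mathbb R$ has the law of a Dirichlet average.

\item $T$ is of type I, II or III.
\end{enumerate}
In this case the sphere, and the eigenvalues of the form with their multiplicities, must be those given in Proposition 3.2 and Theorem 3.4.
\end{theorem}

\begin{proof}
The implication (1)$\implies$(2) is clear. The implication (2)$\implies$(3) is Theorem 5.1 and Proposition 6.4, and (3)$\implies$(1) is Proposition 3.2 and Theorem 3.4. We have also seen that $b=n-1$ in types I and II, and that $b=5$ in type III. By Proposition 1.3 (1), this determines the nodes and the weights.
\end{proof}

\section{Joint laws}

We now return to linear spaces of matrices. We say that $L\neq0$ is of type I, II or III if all its nonzero elements are of this type. We recall the elementary fact that in a linear space of matrices of rank at most one, the nonzero elements have either the same image or the same kernel.

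For $m=2^{4a+c}m'$, with $m'$ odd and $0\leq c\leq3$, the Hurwitz-Radon number is $\rho(m)=8a+2^c$. The Hurwitz-Radon theorem \cite{sha} states that there exist $p$ matrices $U_i\in M_m(\mathbb R)$ satisfying $U_i^tU_j+U_j^tU_i=2\delta_{ij}$ if and only if $p\leq\rho(m)$. In types I and II, the models are exactly the associated Clifford systems, familiar from \cite{fkm}.

\begin{proposition}
A space $L$ of type I or II has a model if and only if $\dim L\leq\rho(n-1)+1$.
\end{proposition}

\begin{proof}
We identify quadratic forms with symmetric matrices. By Theorem 6.5 and Proposition 3.2, a model is the same as a linear map $T\to Q_T$ into the symmetric matrices of size $2n-2$ and trace zero, satisfying $Q_T^2=\|T\|^2$.

Let $q=\dim L$. By choosing an orthonormal basis of $L$, such a map amounts to $q$ symmetric matrices $P_i$ of trace zero, satisfying $P_iP_j+P_jP_i=2\delta_{ij}$. After diagonalizing $P_1$, these are of the following form, with blocks of size $n-1$:
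$$P_1=\begin{pmatrix}1&0\\ 0&-1\end{pmatrix},\qquad P_i=\begin{pmatrix}0&U_i^t\\ U_i&0\end{pmatrix}\quad(2\leq i\leq q).$$
The remaining relations are equivalent to $U_i^tU_j+U_j^tU_i=2\delta_{ij}$. These can be satisfied if and only if $q-1\leq\rho(n-1)$.
\end{proof}

In type III we will construct a model with four parameters. The next result shows that this is always enough.

\begin{lemma}
A space $L$ of type III has dimension at most $4$.
\end{lemma}

\begin{proof}
We can assume that $L$ contains $T_0={\rm diag}(1,1,0,0,0)$. We write its elements in block form, with $\alpha$ of size $2\times2$:
$$T=\begin{pmatrix}\alpha&\beta\\ \gamma&\delta\end{pmatrix}.$$
The identity $2TT^tT=\|T\|^2T$ holds on $L$. By differentiating it at $T_0$ we get $\delta=0$ and $\alpha+\alpha^t={\rm Tr}(\alpha)1$, for all $T\in L$. Thus $\alpha$ lies in the span of the identity and of the $90^\circ$ rotation $\iota$.

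Assume $\dim L\geq5$. Then the subspace $L_0$ defined by $\alpha=0$ has dimension at least 3. On the connected set $L_0\setminus\{0\}$ the ranks of $\beta,\gamma$ are lower semicontinuous, with sum 2, so they are both constant.

Suppose that $\beta$ has rank 2, and fix a subspace $L_1\subset L_0$ of dimension 3. For each unit vector $\xi\in\mathbb R^2$, the map $T\to\xi^t\beta$ is an isomorphism $L_1\to\mathbb R^3$. Its determinant is then a continuous odd function of $\xi$ which never vanishes, and this is impossible. The same argument applies to $\gamma^t$. So, both ranks are equal to 1.

The map $T\to\beta$ now identifies $L_0$ with a space of $2\times3$ matrices of rank at most one, so $\dim L_0\leq3$. Thus $L_0$ has codimension 2, and there is $T_1\in L$ with $\alpha=\iota$. Take $T\in L_0$ nonzero. The matrices $T_0+\tau T$ and $T_1+\tau T$ have rank 2 and an invertible upper left corner, so their Schur complements vanish, for all $\tau\in\mathbb R$. The coefficients of $\tau^2$ give $\gamma\beta=\gamma\iota^{-1}\beta=0$. The images of $\beta$ and $\iota^{-1}\beta$ span $\mathbb R^2$, so $\gamma=0$, which is a contradiction.
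\end{proof}

We can now answer the question raised in the introduction.

\begin{theorem}
Let $n\geq4$. A nonzero space $L\subset M_n(\mathbb R)$ has a model over $S^{N-1}$ if and only if one of the following holds:
\begin{enumerate}
\item $L$ is of type I, $\dim L\leq\rho(n-1)+1$, and $N=2n-2$.

\item $n=4$, $L$ is of type II, $\dim L\leq2$, and $N=6$.

\item $n=5$, $L$ is of type III, and $N=10$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume that $L$ has a model. By Theorem 6.5 each nonzero $T\in L$ is of type I, II or III. The largest singular value of $T/\|T\|$ is then $1$, $1/2$ or $1/\sqrt2$ respectively. This is a continuous function on the projective space of $L$, so the type is constant. The value of $N$ is given by Theorem 6.5. Since $\rho(3)=1$, Proposition 7.1 settles the types I and II, in both directions.

It remains to construct a model when $L$ is of type III. By Lemma 7.2 there is a linear isometric embedding $T\to v$ of $L$ into $\mathbb R^4$. We regard $\mathbb R^{10}$ as the space of pairs $(\omega,x)$, with $\omega$ an antisymmetric $4\times4$ matrix and $x\in\mathbb R^4$, the squared norm being $\sum_{i<j}\omega_{ij}^2+\sum_jx_j^2$. We set:
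$$Q_T(\omega,x)=2\sqrt2\,\langle v,\omega x\rangle.$$
This is linear in $T$. The group $O_4$ acts isometrically on $\mathbb R^{10}$, by $(\omega,x)\to(U\omega U^t,Ux)$, so in order to compute the eigenvalues we can assume $v=(\|T\|,0,0,0)$. Since $\|T\|=\sqrt2\,s$, the form becomes:
$$4s\,(\omega_{12}x_2+\omega_{13}x_3+\omega_{14}x_4).$$
Its eigenvalues are $2s,0,-2s$, with multiplicities $3,4,3$. By Theorem 3.4 we have $X_T\sim Q_T$ for every $T\in L$, so this is indeed a model.
\end{proof}

The bound in Lemma 7.2 is attained, for instance by the span of the matrices $E_{i5}-E_{5i}$. For this space the model reads as follows, with $u$ uniform on $SO_5$ and $(\omega,x)$ uniform on $S^9$:
$$(u_{15}-u_{51},\ u_{25}-u_{52},\ u_{35}-u_{53},\ u_{45}-u_{54})\sim4\,\omega x.$$

Finally, we specialize to sets of entries. The following result solves \cite[Problem 9.2]{bsc}, where the group is denoted $SO_{n+1}$ instead of $SO_n$.

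\begin{theorem}
Let $n\geq4$, and let $K\subset\{1,\ldots,n\}^2$ be nonempty. The following are equivalent:
\begin{enumerate}
\item The entries $u_{ij}$ with $(i,j)\in K$ have the joint law of quadratic forms on some sphere.

\item They have the joint law of quadratic forms on $S^{2n-3}$, each obtained from $\sum_{i=1}^{n-1}(x_i^2-y_i^2)$ by an orthogonal change of variables.

\item $K$ lies in one row or in one column, and $|K|\leq\rho(n-1)+1$.
\end{enumerate}
In particular, for $n\geq4$, a full row can be modelled if and only if $n=5$ or $n=9$.
\end{theorem}

\begin{proof}
Condition (1) says that the span $L$ of the matrices $E_{ij}$ with $(i,j)\in K$ has a model. This space contains a matrix of rank one, so it is not of type II or III. It is of type I exactly when $K$ lies in one row or in one column. Thus (1)$\iff$(3), by Theorem 7.3. The uniqueness assertion in Theorem 6.5 gives (1)$\implies$(2), and the converse is clear. The last assertion holds because $\rho(m)\geq m$ exactly for $m=1,2,4,8$.
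\end{proof}

For even $n\geq4$ we have $\rho(n-1)=1$, so the model for two entries found in \cite[Theorem 9.6]{bsc} cannot be improved. The ``diagonal'', ``$2\times2$'' and ``global'' problems raised there have no solution for any $n\geq4$, because already the pair $(u_{11},u_{22})$ has no model.

\section{Concluding remarks}

The system \eqref{half} shows what is special about $n=2,3$. It lives on the graph whose vertices are the sign vectors of product 1, two of them being adjacent when they differ at two places. This graph is complete for $n=2,3$, with 2 and 4 vertices, and is not complete for $n\geq4$. On a complete graph \eqref{half} is the Dirichlet system \eqref{dir} with all weights equal to $1/2$, and we recover the spheres $S^1$ and $S^3$.

Theorem 6.5 has an analogue over $O_n$, for $n\geq4$, with the same proof. Here all the numbers $s_i$ can be taken positive, Theorem 2.1 is unchanged, and Proposition 1.5 holds with $d(T)=d_r$. Thus type II disappears. Types I and III remain, because the first $n-1$ columns have the same law over $O_n$ and over $SO_n$.

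We have only considered homogeneous quadratic models. Allowing linear terms changes the problem, since a row of $u$ is then modelled by the coordinates of $S^{n-1}$, for every $n$. We do not know the classification in that setting, or for polynomials of higher degree. It would also be interesting to have a geometric explanation for the model over $S^9$, which we obtained by computing moments.

\end{document}
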